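# A Short Proof of the Colonius–Kunisch Stability Theorem for Regularized Parameter Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Colonius and Kunisch proved Hölder stability for the seminorm-regularized least squares estimation of an $H^2$ diffusion coefficient in dimensions two and three. Their theorem holds when the regularization parameter lies in a certain interval determined by the reference observation. We prove it without differentiating the coefficient-to-solution mapping, and without multipliers or second order conditions. Under the same assumptions the proof also gives uniqueness of the global solution and a Lipschitz estimate in $H^2$ at the reference observation.

## 1. Introduction

This note concerns the dependence on the observation $z\in L^2$ of the solutions of

$$(P)_z^\beta\qquad \text{minimize } J_z^\beta(a)=|u(a)-z|^2+\beta N(a)\quad\text{over } a\in Q_{ad},$$

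where $u=u(a)$ solves

$$-\operatorname{div}(a\nabla u)+cu=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega. \tag{1.1}$$

The assumptions are those of Colonius and Kunisch [CK2, section 4]. The bounded domain $\Omega\subset\mathbf R^n$, $n\in\{2,3\}$, has a $C^2$ boundary or is a parallelepiped. The functions $c\ge0$ and $f\ne0$ belong to $L^2$, and

$$Q_{ad}=\{a\in H^2: a\ge\nu,\ |a|_{H^2}\le\gamma\},\qquad N(a)=\sum_i|a_{x_i}|^2+\sum_{i,j}|a_{x_ix_j}|^2,$$

with $\nu\in H^2$, $\min\nu>0$ and $|\nu|_{H^2}<\gamma$.

The central result of [CK2] is Theorem 4.2. It combines the three advances announced in that paper: the use of two topologies, an explicit Hölder constant, and regularization by a seminorm. For $\beta$ in a certain interval and $z$ near a reference observation $z^0$, it asserts Hölder stability of the global solutions, together with persistence and Hölder stability of nearby local solutions. We prove this theorem in full, along with its $H^2$ version, Theorem 4.3. The one-dimensional problems and the model perturbations of [CK2, sections 3 and 5] are not considered.

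The original proof verifies a constraint qualification, introduces Lagrange multipliers, and bounds the Hessian of the Lagrangian from below using estimates in a negative Sobolev norm. It then applies an abstract perturbation theorem and localizes the perturbed global solutions by compactness. None of these steps is needed here.

In section 2 we show, by expanding a square, that under two hypotheses on $u$ a local solution with small residual is the unique global solution and is Lipschitz stable. In section 3 these hypotheses are obtained by testing (1.1). The restriction on $\beta$ in [CK2] then supplies the required bound on the residual.

Stability of regularized estimation problems has been studied through second order conditions in [CK1, Al, IK], and through the geometry of the attainable set in [ChK]. The work closest to section 2 is that of Ito and Jin [IJ, section 2]. For a differentiable forward mapping and a full norm penalty, they derive an error bound of order $|z-z^0|/\sqrt\beta$ from a global growth condition. They also observe that growth can be obtained by Young's inequality from a product bound on the Taylor remainder. Such bounds are familiar from iterative regularization [HNS]. For semilinear control problems, Ahmad Ali, Deckelnick and Hinze [ADH] show that a stationary point with small adjoint state is a global minimum.

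Lemma 2.1 adapts these ideas to seminorms and local solutions, in a form that involves no derivative. What makes it sufficient for the theorem of [CK2] is Lemma 3.4. There an exact identity along segments replaces Taylor expansion, and the part of the norm missing from $N$ is recovered from differences of states on all of $Q_{ad}$.

*Notation and standard facts.* Function spaces are taken over $\Omega$. The norm and inner product of $L^2$ are $|\cdot|$ and $(\cdot,\cdot)$, the norm of $L^\infty$ is $|\cdot|_\infty$, and $W=H^2\cap H^1_0$. Besides elementary functional analysis we use only the following facts.

- The embeddings $H^2\subset W^{1,6}$ and $W^{1,4}\subset L^\infty$ are continuous, and $H^2\subset W^{1,4}$ is compact [Ad].
- Poincaré's inequality $|\varphi|\le C|\nabla\varphi|$ holds for $\varphi\in H_0^1$ and for $\varphi\in H^1$ with mean zero.
- The Laplacian is an isomorphism from $W$ onto $L^2$ [G, Theorems 2.4.2.5 and 3.2.1.2].

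## 2. Stability for Least Squares Problems with Small Residual

In this section $Q_{ad}$ is any convex subset of a normed space $(Q,\|\cdot\|)$, and $u$ maps $Q_{ad}$ into a real Hilbert space $(Z,|\cdot|)$. Further, $N(a)=N(a,a)$ for a nonnegative symmetric bilinear form on $Q$. For $a,b\in Q_{ad}$ we always write

$$h=b-a,\qquad v=u(b)-u(a),\qquad w_t=u(a+th)-u(a)-tv\quad(0\le t\le1).$$

We assume that, with a constant $\kappa\ge1$ independent of $a$, $b$ and $t$,

$$\|h\|^2\le\kappa^2\big(|v|^2+N(h)\big), \tag{H1}$$

$$|w_t|\le\kappa\,t\,\|h\|\,|v|. \tag{H2}$$

**Lemma 2.1** Assume (H1) and (H2). Let $0<\beta\le1$ and $y\in Z$, and let $a$ be a local solution of $(P)_y^\beta$ with

$$|u(a)-y|\le\frac{\sqrt\beta}{4\kappa^2}. \tag{2.1}$$

Then for all $z\in Z$ and $b\in Q_{ad}$,

$$J_z^\beta(b)\le J_z^\beta(a)\quad\text{implies}\quad\|b-a\|\le\frac{4\kappa}{\sqrt\beta}\,|z-y|. \tag{2.2}$$

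In particular, taking $z=y$, we see that $a$ is the unique global solution of $(P)_y^\beta$.

*Proof:* Put

$$e=u(a)-y,\qquad S=(e,v)+\beta N(a,h),\qquad D=\big(|v|^2+\beta N(h)\big)^{1/2}.$$

Then $|v|\le D$, and $\|h\|\le\kappa D/\sqrt\beta$ by (H1) and $\beta\le 1$. For small $t>0$, local optimality gives

$$0\le J_y^\beta(a+th)-J_y^\beta(a)=2tS+2(e,w_t)+|tv+w_t|^2+\beta t^2N(h).$$

By (H2) the last two terms are $O(t^2)$. Divide by $2t$ and let $t\to0$. Using (H2) and (2.1) we find

$$S\ge-\kappa\,|e|\,\|h\|\,|v|\ge-\tfrac14D^2 .$$

Consequently

$$J_z^\beta(b)-J_z^\beta(a)=D^2+2S-2(z-y,v)\ge\tfrac12D^2-2|z-y|\,D .$$

If the left side is nonpositive, then $D\le4|z-y|$, and (2.2) follows. $\square$

**Remark 2.2** Lemma 2.1 takes the place of the abstract Theorem 2.5 of [CK2], which we do not use. For comparison, that theorem is the following standard growth argument.

Let $M$ be a seminorm, and let $x_w$ minimize a cost $F(\cdot,w)$ over $U=\{x\in Q_{ad}:M(x-x^0)\le r\}$, where $|F(\cdot,w)-F(\cdot,w^0)|\le\varepsilon$. The hypotheses in [CK2] provide a $C^2$ Lagrangian $\ell\le F(\cdot,w^0)$ on $U$, with equality at $x^0$ and $\ell'(x^0)=0$. They also give $\ell''(\xi)(x-x^0,x-x^0)\ge\alpha M(x-x^0)^2$ for $x,\xi\in U$. Taylor's formula yields

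$$\tfrac\alpha2M(x_w-x^0)^2\le F(x_w,w^0)-F(x^0,w^0)\le F(x_w,w)-F(x^0,w)+2\varepsilon\le2\varepsilon .$$

Thus $M(x_w-x^0)\le(4\varepsilon/\alpha)^{1/2}$, which is less than $r$ if $\varepsilon<\alpha r^2/4$.

The bound $(2\varepsilon/\alpha)^{1/2}$ stated in [CK2] omits the factor $\frac12$ of Taylor's formula and can fail. On $[-1,1]$ take $F(x,0)=x^2/2$ and $F(x,w)=x^2/2+w^2\chi(x/w)$, where $\chi$ is smooth, $|\chi|\le1$, $\chi=1$ on $[-\frac32,\frac32]$ and $\chi(\frac74)=-1$. Then $\alpha=1$ and $\varepsilon=w^2$, but $|x_w|>\frac32|w|$ for small $w\neq0$. The conclusion of [CK2, Theorem 4.2] nevertheless holds as stated, as we now show.

## 3. Stability for the Regularized Estimation Problem

We return to the setting of section 1 and equip $H^2$ with the equivalent norm

$$\|h\|=\max\big(|h|_{H^2},|h|_\infty\big).$$

Local solutions are understood with respect to this norm. They include all local solutions with respect to $L^\infty$.

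Fix $z^0\in L^2$. Global solutions of $(P)_z^\beta$ exist for all $z\in L^2$ and $\beta\ge0$, as is shown below. For $\beta>0$ let $Q^\beta$ be the set of global solutions of $(P)_{z^0}^\beta$. Let $N_0$ be the infimum of $N$ over the global solutions of $(P)^0_{z^0}$, and put

$$d=\min_{a\in Q_{ad}}|u(a)-z^0|,\qquad\rho(\beta)=N_0-\sup_{a\in Q^\beta}N(a).$$

The constant $\kappa$ is that of Lemma 3.4. It depends only on $\Omega$, $\min\nu$, $\gamma$, $c$ and $f$. We first state the results and then give the proofs.

**Theorem 3.1** Let $K\ge144\kappa^4$, let $\bar\beta\in(0,1]$ satisfy $\rho(\bar\beta)<K^{-1}$, and let $r>0$. Suppose that

$$\underline\beta:=\frac{d^2+Kr^2}{K^{-1}-\rho(\bar\beta)}\le\beta\le\bar\beta. \tag{3.1}$$

(i) The problem $(P)_{z^0}^\beta$ has exactly one global solution $a_{z^0}^\beta$. For every $z\in L^2$, every global solution $a_z^\beta$ of $(P)_z^\beta$ satisfies

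$$\|a_z^\beta-a_{z^0}^\beta\|\le\frac{4\kappa}{\sqrt\beta}\,|z-z^0|. \tag{3.2}$$

(ii) If $|z-z^0|\le r^2$, then $(P)_z^\beta$ has exactly one global solution $a_z^\beta$, and

$$\|a_z^\beta-a_{z^0}^\beta\|\le|z-z^0|^{1/2}\le r. \tag{3.3}$$

No other local solution $b$ of $(P)_z^\beta$ satisfies $|b-a_{z^0}^\beta|_\infty\le r$.

**Corollary 3.2** ([CK2, Theorems 4.2 and 4.3]) Let $K$, $\bar\beta$ and $r$ be as in Theorem 3.1, with $\underline\beta\le\bar\beta$, and let $X$ be $L^\infty$ or $H^2$. Put

$$\delta_1(r)=r^2,\qquad L=2(K+|z^0|)+1,\qquad\alpha=\big(K^{-1}-\rho(\bar\beta)\big)(\bar\beta-\underline\beta).$$

The following assertions hold for all $\beta\in[\underline\beta,\bar\beta]$ and all $z$ with $|z-z^0|\le\delta_1(r)$.

(i) To each global solution $a_z^\beta$ of $(P)_z^\beta$ there corresponds $a_{z^0}^\beta\in Q^\beta$ with

$$|a_z^\beta-a_{z^0}^\beta|_X\le(2L/\alpha)^{1/2}\,|z-z^0|^{1/2}. \tag{3.4}$$

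(ii) For each $a_{z^0}^\beta\in Q^\beta$, the closed $X$-ball of radius $r$ about $a_{z^0}^\beta$ contains a local solution of $(P)_z^\beta$. All local solutions in this ball satisfy (3.4).

Here (3.4) is regarded as void if $\alpha=0$. If $z^0$ is attainable, then $\underline\beta\to0$ as $r\to0$.

**Remark 3.3** In [CK2], $K$ is an unspecified constant depending on the same data as $\kappa$, so the hypotheses above are those of that paper. Estimate (3.4) implies the variant with $\beta-\underline\beta$ in place of $\bar\beta-\underline\beta$, which occurs in the proof given there. Theorem 3.1 also replaces the finiteness of $Q^\beta$ in [CK2, Corollary 4.4] by uniqueness.

All the information needed about the differential equation is contained in the next lemma.

**Lemma 3.4** There is $\kappa\ge1$, depending only on $\Omega$, $\min\nu$, $\gamma$, $c$ and $f$, such that (H1), (H2) and

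$$|v|\le\kappa|h|_\infty \tag{3.5}$$

hold for all $a,b\in Q_{ad}$ and $t\in[0,1]$.

*Proof of Lemma 3.4* We write $C$ for constants depending only on the listed data.

(i) We begin with the usual elliptic estimates. Put $B(h)\varphi=-\operatorname{div}(h\nabla\varphi)$ and $A(a)=B(a)+c$. For $h\in H^2$ and $\varphi,\psi\in W$, Hölder's inequality and integration by parts give

$$|B(h)\varphi|\le C\|h\|\,\|\varphi\|,\qquad(B(h)\varphi,\psi)=\int_\Omega h\,\nabla\varphi\cdot\nabla\psi\,dx. \tag{3.6}$$

In particular $B(h)$ and $A(a)$ are symmetric on $W$. For $a\in Q_{ad}$, the operator $A(a)$ maps $W$ onto $L^2$, and

$$C^{-1}\|\varphi\|\le|A(a)\varphi|\le C\|\varphi\|. \tag{3.7}$$

We include the standard verification. The upper bound follows from (3.6) and $c\in L^2$. Testing $g=A(a)\varphi$ with $\varphi$ gives $|\varphi|_{H^1}\le C|g|$. Write $A(a)=-a\Delta+R$, where $R\varphi=c\varphi-\nabla a\cdot\nabla\varphi$. Interpolation of $L^4$ between $L^2$ and $L^6$ gives

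$$|R\varphi|\le C|\varphi|_{W^{1,4}}\le C|g|^{1/4}\|\varphi\|^{3/4}.$$

Hence $\|\varphi\|\le C|\Delta\varphi|\le C|g|+C|g|^{1/4}\|\varphi\|^{3/4}$, and Young's inequality yields the lower bound. Since $-a\Delta:W\to L^2$ is an isomorphism and $R$ is compact, the injective operator $A(a)$ is onto by the Fredholm alternative.

Thus $u(a)=A(a)^{-1}f$ and $\|u(a)\|\le C$.

(ii) Subtracting the equations for $u(b)$ and $u(a)$ gives $A(b)v=-B(h)u(a)$. Therefore

$$(v,A(b)\varphi)=-\int_\Omega h\,\nabla u(a)\cdot\nabla\varphi\,dx\qquad\text{for all }\varphi\in W. \tag{3.8}$$

The choice $\varphi=A(b)^{-1}v$ yields $|v|^2\le C|h|_\infty|v|$, which is (3.5).

(iii) Put $p=\nabla u(a)\cdot\nabla u(a)\ge0$. The choice $\varphi=u(a)$ in (3.8) yields

$$\Big|\int_\Omega hp\,dx\Big|\le C|v|.$$

The mass of $p$ is bounded away from zero uniformly in $a$. Indeed, since $f\neq0$ we can fix $\psi\in W$ with $(f,\psi)=1$, and then

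$$1=(u(a),A(a)\psi)\le C|u(a)|\le C\Big(\int_\Omega p\,dx\Big)^{1/2}.$$

As in [CK2] we split off the mean value $m$ of $h$. Poincaré's inequality gives $\|h-m\|\le CN(h)^{1/2}$, and so

$$|m|\le\frac{\big|\int_\Omega hp\,dx\big|}{\int_\Omega p\,dx}+|h-m|_\infty\le C|v|+CN(h)^{1/2}.$$

These bounds on $h-m$ and $m$ prove (H1).

(iv) Let $A_t=A(a+th)$. Since $A_t=A(a)+tB(h)=A(b)-(1-t)B(h)$, we have

$$A_tu(a)=f+tB(h)u(a),\qquad A_tu(b)=f-(1-t)B(h)u(b).$$

As $w_t=u(a+th)-(1-t)u(a)-tu(b)$, this gives the exact identity

$$A_tw_t=t(1-t)B(h)v.$$

Test it with $\varphi=A_t^{-1}w_t$. By symmetry, (3.6) and (3.7),

$$|w_t|^2=t(1-t)\,(v,B(h)\varphi)\le Ct\,|v|\,\|h\|\,|w_t|,$$

which is (H2). $\square$

*Proof of Theorem 3.1* First, global solutions exist for all $z\in L^2$ and $\beta\ge0$. The set $Q_{ad}$ is nonempty, bounded, closed and convex in $H^2$. Hence a minimizing sequence has a subsequence converging to a point of $Q_{ad}$, weakly in $H^2$ and strongly in $L^\infty$. This point is a solution by (3.5) and the weak lower semicontinuity of $N$.

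Comparison with the solutions of $(P)_{z^0}^0$ shows that, for every $\beta>0$ and $a\in Q^\beta$,

$$d^2\le|u(a)-z^0|^2\le d^2+\beta\big(N_0-N(a)\big). \tag{3.9}$$

In particular $\rho\ge0$. Now let $\beta$ satisfy (3.1). Then

$$d^2+\beta\rho(\bar\beta)+Kr^2\le\beta/K,\qquad\text{and hence}\qquad r\le\sqrt\beta/K\le 1. \tag{3.10}$$

(i) Choose $\bar a\in Q^{\bar\beta}$ with $N_0-N(\bar a)\le\rho(\bar\beta)+r^2$. There is $a\in Q^\beta$ with $N(a)\ge N(\bar a)$. If $\beta=\bar\beta$, take $a=\bar a$. Otherwise any $a\in Q^\beta$ will do, because adding the inequalities

$$J^\beta_{z^0}(a)\le J^\beta_{z^0}(\bar a),\qquad J^{\bar\beta}_{z^0}(\bar a)\le J^{\bar\beta}_{z^0}(a)$$

gives $(\bar\beta-\beta)(N(a)-N(\bar a))\ge0$. By (3.9), (3.10) and $\beta\le1\le K$,

$$|u(a)-z^0|^2\le d^2+\beta\rho(\bar\beta)+\beta r^2\le\beta/K. \tag{3.11}$$

Since $\sqrt K\ge12\kappa^2$, Lemma 2.1 applies to $a$ with $y=z^0$. This proves (i), with $a_{z^0}^\beta=a$.

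(ii) Let $|z-z^0|\le r^2$. By (3.2) and (3.10), every global solution of $(P)_z^\beta$ satisfies

$$\|a_z^\beta-a\|\le\frac{4\kappa r}{\sqrt\beta}\,|z-z^0|^{1/2}\le\frac{4\kappa}{K}\,|z-z^0|^{1/2}.$$

This gives (3.3). In particular there is a local solution $b$ of $(P)_z^\beta$ with $|b-a|_\infty\le r$. For any such $b$, we obtain from (3.5), (3.10) and (3.11)

$$|u(b)-z|\le\kappa r+\sqrt{\beta/K}+r^2\le3\sqrt{\beta/K}\le\frac{\sqrt\beta}{4\kappa^2}.$$

Lemma 2.1, applied to $b$ with $y=z$, shows that $b$ is the unique global solution of $(P)_z^\beta$. $\square$

*Proof of Corollary 3.2* We have $|\cdot|_X\le\|\cdot\|$, $0\le\alpha\le1$ and $L\ge1$. Hence (3.3) implies (3.4) and places the global solution in the required ball.

For $X=L^\infty$, Theorem 3.1(ii) excludes other local solutions in that ball. For $X=H^2$, we take $\kappa$ in Lemma 3.4 large enough that (3.5) also holds with $|h|_{H^2}$ in place of $|h|_\infty$, which is possible since $H^2\subset L^\infty$. The last step of the preceding proof then applies verbatim to every local solution $b$ with $|b-a_{z^0}^\beta|_{H^2}\le r$.

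Finally, if $z^0$ is attainable, then $d=0$ and $\underline\beta$ is a fixed multiple of $r^2$. $\square$

## References

[Ad] R.A. Adams: Sobolev Spaces, Academic Press, 1975.

[ADH] A. Ahmad Ali, K. Deckelnick and M. Hinze: Global minima for semilinear optimal control problems, Comput. Optim. Appl. 65 (2016), 261–288; arXiv:1503.07086.

[Al] W. Alt: Stability of solutions for a class of nonlinear cone constrained optimization problems, part 2: application to parameter estimation, Numer. Funct. Anal. Optim. 10 (1989), 1065–1076.

[ChK] G. Chavent and K. Kunisch: On weakly nonlinear inverse problems, SIAM J. Appl. Math. 56 (1996), 542–572.

[CK1] F. Colonius and K. Kunisch: Output least squares stability in elliptic systems, Appl. Math. Optim. 19 (1989), 33–63.

[CK2] F. Colonius and K. Kunisch: Stability of perturbed optimization problems with applications to parameter estimation, Numer. Funct. Anal. Optim. 11 (1990), 873–915.

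[G] P. Grisvard: Elliptic Problems in Nonsmooth Domains, Pitman, Boston, 1985.

[HNS] M. Hanke, A. Neubauer and O. Scherzer: A convergence analysis of the Landweber iteration for nonlinear ill-posed problems, Numer. Math. 72 (1995), 21–37.

[IJ] K. Ito and B. Jin: A new approach to nonlinear constrained Tikhonov regularization, Inverse Problems 27 (2011), 105005; arXiv:1109.0654.

[IK] K. Ito and K. Kunisch: Sensitivity analysis of solutions to optimization problems in Hilbert spaces with applications to optimal control and estimation, J. Differential Equations 99 (1992), 1–40.
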